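\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}

\title{Learning Bayes Optimal Early Stopping Policies:\\ A Star Number Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known distribution over learning curves determines an optimal early stopping policy, which reaches a target in some expected time $K$. We determine the cost of not knowing the distribution, given only a class that contains the sets of observations on which the optimal policy continues. For every such class, the minimax expected time is $\Theta(sK(1+\log(K/s)))$ if $s\le K$ and $\Theta(K^2)$ otherwise, where $s$ is the star number of the class. The curves need not be Markov, monotone or convergent. We also obtain the tight bound for Markov curves of rank $d$, with $d$ in place of $s$. Finally, if the class contains the superlevel sets of the optimal value function, then a policy within a factor $1+\epsilon$ of Bayes optimal can be learned from scratch at total cost $K\cdot\poly(s,1/\epsilon,\log K)$. Learning at nearly linear cost is therefore possible exactly when the star number is finite.
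\end{abstract}

\section{Introduction}

Most of the work in a hyperparameter search goes to runs that are eventually thrown away. The same is true when a randomized solver is restarted, or when designs are screened by simulations of increasing fidelity. In each case a run produces a stream of measurements, and we must decide when to abandon it for a new one.

\citet{streeter} solved this problem for a known distribution over runs. The optimal policy repeats the stopping rule with the best ratio of success probability to expected cost. In his experiments, policies fitted to previously recorded curves were up to 13 times faster than random search. Algorithms without such data, including Hyperband, fell well short. He asked how close to optimal one can get without the prior, and left open whether function approximation could make the optimal policy cheaper to learn.

The difficulty is that informative data is as expensive as the search itself. Let $K$ be the optimal expected time to success. No policy produces successful runs at a rate above $1/K$, and before the first success there are no positive examples to fit. Even a simple threshold rule has a separate unknown parameter for each time step, and a run may last on the order of $K$ steps.

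We give two main results. Both involve a class $\cC$ of sets of observations, which plays the role of the function approximator. Its \emph{star number} $s$ is the largest number of points each of which lies in a member of $\cC$ that contains none of the others.

First, we determine the minimax time to the first success, up to absolute constants, for every class. If the optimal rule continues at each time on some member of $\cC$, the answer is
\[
\Theta\big(sK(1+\log(K/s))\big)\ \text{ for } s\le K,\qquad \Theta(K^2)\ \text{ for } s\ge K
\]
(Theorem~\ref{thm:main}). Threshold rules have $s=1$. Competing with an unknown optimal threshold rule thus costs the same factor $\log K$ that \citet{luby} pay to compete with a fixed time limit. The policy is not told $K$, fits no model, and never resumes a stopped run. It is also minimax optimal, up to constants, for low-rank Markov curves (Theorem~\ref{thm:value}).

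Second, we show that a comparable one-time investment recovers essentially all of the prior's benefit. If $\cC$ contains the superlevel sets of the optimal value function, we can learn a rule with expected time to success at most $(1+\epsilon)K$ using $K\cdot\poly(s,1/\epsilon,\log K)$ observations in total (Theorem~\ref{thm:learn}). For fixed $s$ and $\epsilon$, this is what the optimal policy would spend on polylogarithmically many successes. If $s$ is infinite, $\Omega(K^2)$ observations are necessary.

\section{Related Work}

With a known distribution, the optimal policy is an index policy \citep{gittins,golf,streeter}. \citet{kautz} used run-time observations and predictive models to restart solvers, and \citet{koubaa} prove that a threshold restart rule is optimal in a Markov model of first-order methods. With an unknown distribution and no observations, \citet{luby} proved the tight bound $\Theta(K\log K)$, which \citet{scaman} refined in terms of quantiles of the running time. The theorem of Luby et al.\ is, up to constants, the case of Theorem~\ref{thm:main} with one possible observation.

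Successive Halving \citep{karnin,jamieson}, Hyperband \citep{hyperband} and MetaMax \citep{gyorgy} use observations without a prior. Their guarantees for learning curves depend on envelopes that bound the distance from a curve to its limit. Our benchmark is the optimal adaptive policy for the distribution. Like the median stopping rule \citep{golovin}, our policy compares each run with earlier runs of the same age.

\citet{hanneke} introduced the star number to characterize active learning; see \citet{foster} and \citet{eluder} for its role in bandits and reinforcement learning. We use the version centered at the empty set. Our real-valued variant is close in spirit to total sensitivity \citep{langberg}. Lemma~\ref{lem:loo} is a standard leave-one-out argument \citep{hlw,gartner}. Our learning algorithm borrows the objective ``success probability minus priced cost'' from \citet{streeter}, and the idea of discarding only what has been ruled out from \citet{balcan}.

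\section{Theoretical Results}

We define the problem, derive a minimax optimal policy for the first success, extend it to classes of value functions, and then show how to learn a nearly optimal stopping rule.

\subsection{Problem Definition}

Let $\cO$ be a set of observations, taken to be countable to avoid questions of measurability. A \emph{run} is a random sequence $O_1,O_2,\ldots$ in $\cO\cup\{\star\}$ with an arbitrary distribution $\cD$. The symbol $\star$ denotes success, and it repeats forever once it appears. An observation may include any features of the run so far, such as its hyperparameters. The \emph{history} at time $t$ is $H_t=(O_1,\ldots,O_t)$. A history is \emph{live} if it has positive probability and does not contain $\star$. We write $o_t$ for the last entry of a history $h$ of length $t$.

At each step, a \emph{policy} pays unit cost to see the next observation of an existing run or the first observation of a new, independent run. Policies may be randomized, and computation is free. We write $c_\star(\pi)$ for the expected cost paid by $\pi$ until it first sees $\star$.

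A \emph{stopping rule} $\tau$ observes a single run for at least one step and decides when to stop. Let $q(\tau)$ be its success probability and $c(\tau)$ its expected cost. \citet[Lemmas 1 and 3]{streeter} shows that repeating $\tau$ on fresh runs takes expected time $c(\tau)/q(\tau)$, and that
\[
K^*\equiv\inf_\pi c_\star(\pi)=\inf_\tau \frac{c(\tau)}{q(\tau)} .
\]
We assume $K^*<\infty$.

\subsubsection{Types of Stopping Rules}

\begin{definition}
A \textbf{region} $G$ is a set of live histories that includes the empty one. For $h\in G$, let $q_G(h)$ and $c_G(h)$ be the success probability and expected further cost of continuing from $h$ for as long as the history stays in $G$. The region is \textbf{$K$-sound} if $c_G(h)\le K q_G(h)$ for every $h\in G$.
\end{definition}

The main example is the Bayes optimal rule. For a live history $h$, let $V(h)$ be the supremum, over all ways of continuing from $h$, of the success probability minus $1/K^*$ times the expected further cost. Stopping at once is allowed. Put $V=1$ after success and $Q(h)=\E[V(H_{t+1})\mid H_t=h]$. On live histories, Bellman's equation reads
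\begin{equation}\label{eq:bellman}
V(h)=\max\{0,\;Q(h)-1/K^*\}.
\end{equation}
At the empty history, $Q-1/K^*=\sup_\tau\{q(\tau)-c(\tau)/K^*\}=0$. A region is \emph{Bayes optimal} if it contains every live history with $V>0$, and only histories with $Q\ge 1/K^*$. These are the Gittins index rules, with ties broken arbitrarily. Lemma~\ref{lem:potential} shows that they are $K^*$-sound.

Throughout, $\cC$ is a class of subsets of $\cO$ that contains the empty set and at least one other set.

\begin{definition}
A region $G$ \textbf{belongs to} $\cC$ if for each $t\ge1$ there is a $C_t\in\cC$ such that a live history of length $t$ is in $G$ exactly when $o_t\in C_t$.
\end{definition}

The sets $C_t$ may change arbitrarily with $t$. We define the complexity measure for functions, and identify sets with their indicators.

\begin{definition}
Let $\cF$ be a class of functions from $\cO$ to $[0,\infty)$, not all zero. A point $x$ \textbf{stands out} from a list $J$ if some $f\in\cF$ has $f(x)>\sum_{y\in J}f(y)$. The \textbf{star number} $s\in\{1,2,\ldots,\infty\}$ is the supremum of the lengths of lists in which each entry stands out from the rest.
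\end{definition}

For sets, $x$ stands out from $J$ when some member of $\cC$ contains $x$ and misses $J$. Table~\ref{tab:star} gives examples.

\begin{table}[h]
\centering
\caption{Star numbers of some classes.}\label{tab:star}
\begin{tabular}{ll}
\toprule
Continue when\ldots & Star number\\
\midrule
accuracy exceeds a threshold & $1$\\
one unknown metric out of $k$ exceeds a threshold & at most $k$\\
accuracy exceeds a threshold specific to each of $k$ model families & $k$\\
the observation is in an arbitrary subset of $k$ states & $k$\\
the observation is in an upper set of a partial order & the width of the order\\
the observation is in an interval of $\mathbb{Q}$, or a halfplane of $\mathbb{Q}^2$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimal Policies Without a Prior}

Define
\[
\Lambda(s,K)=\int_0^K\min\{1,s/t\}\,dt=
\begin{cases}s\,(1+\ln(K/s))&\text{if }s\le K,\\ K&\text{if }s\ge K.\end{cases}
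\]
This is nondecreasing in both arguments, and $\Lambda(s,\lambda K)\le\lambda\Lambda(s,K)$ for $\lambda\ge1$.

\begin{theorem}\label{thm:main}
Let $\cC$ have star number $s$. The following hold with absolute constants.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:jury}, which depends only on $\cC$, has $c_\star=O(K\Lambda(s,K))$ whenever some $K$-sound region belongs to $\cC$. In particular, this holds with $K=K^*$ if a Bayes optimal region belongs to $\cC$.
\item[(b)] For every $K\ge2$ and every policy $\pi$, there is a distribution with $K^*=K$, and with a Bayes optimal region that belongs to $\cC$, on which $c_\star(\pi)\ge K\Lambda(s,K)/64$.
\end{enumerate}
\end{theorem}

As an illustration, suppose accuracy is a time-inhomogeneous Markov chain in which higher accuracy now makes the next accuracy stochastically higher. Let success mean reaching accuracy $a$. Backward induction, followed by a limit over the horizon, shows that $V$ is nondecreasing in the current accuracy, so the theorem applies with $s=1$. The policy uses $a$ only to recognize success. One execution therefore reaches every target $a$ in expected time $O(K_a(1+\log K_a))$, where $K_a$ is the optimal time for that target. The theorem itself needs no Markov property.

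\begin{algorithm}[h]
\caption{JuryRestart}\label{alg:jury}
\begin{algorithmic}
\FOR{rounds $L=0,1,2,\ldots$}
\STATE Set $B=2^L$ and discard all gates from earlier rounds.
\FOR{$j=0,\ldots,L-1$}
\FOR{each of $24(L-j)$ repetitions}
\STATE Draw $u$ uniformly from the window $I_j=\{2^j,\ldots,2^{j+1}-1\}$.
\STATE Make $2^j$ fresh runs up to time $u$, subject to gates $0,\ldots,j-1$.
\STATE Record the \emph{jury} $(u,J)$, where $J$ lists $O_u$ for the runs that passed these gates and are live at time $u$.
\ENDFOR
\STATE Define \emph{gate} $j$, which acts at time $2^{j+1}$. A run is \emph{endorsed} if its $O_u$ stands out from $J$ for at least half of these juries. It passes if it is endorsed or wins an independent lottery of probability $1/4$. Otherwise it is stopped.
\ENDFOR
\STATE Make $48B$ fresh runs of the rule $\tau_L$ that applies all $L$ gates and stops at time $2B$.
\ENDFOR
\end{algorithmic}
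\end{algorithm}

The algorithm rests on a dichotomy. If few runs are worth continuing during a window, then those few stand out from the juries and are all kept. If many are worth continuing, the gate may discard the best of them. But soundness then implies that the window has created a large amount of value, and the lottery keeps a quarter of it. Only the last window of the second kind matters, so the losses do not compound.

The proof of part (a) bounds the cost of a round and then its success probability. We need two preliminary lemmas. A \emph{$K$-potential} for a region $G$ is a function $W$ from histories to $[0,1]$ that equals $1$ after success, vanishes on live histories outside $G$, and satisfies
\begin{equation}\label{eq:drift}
\E[W(H_{t+1})\mid H_t=h]\ge W(h)+1/K\qquad\text{for all }h\in G.
\end{equation}
Note that $W(H_t)$ is a submartingale along a run that is never stopped.

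\begin{lemma}\label{lem:potential}
(a) A region is $K$-sound if and only if it has a $K$-potential. For any Bayes optimal region, $V$ is a $K^*$-potential.

(b) Let $W$ be a $K$-potential for $G$, and let $B\ge K$ be an integer. Given $H_t=h$, with probability at least $W(h)$ the run has succeeded by time $t+B$ and all its live histories from time $t$ on lie in $G$.
\end{lemma}
\begin{proof}
If $G$ is $K$-sound, set $W=q_G-c_G/K$ on $G$. Conditioning on the next observation gives \eqref{eq:drift} with equality. The claim about $V$ follows from \eqref{eq:bellman}.

Now let $W$ be a $K$-potential, start from $h\in G$, and let $\sigma$ be the number of steps until the run succeeds or leaves $G$. By optional stopping, for each integer $n$,
\[
W(h)+\frac{\E[\min\{\sigma,n\}]}{K}\le \Prob[\text{success within }\min\{\sigma,n\}\text{ steps}]+\Prob[\sigma>n]\le 1.
\]
Hence $\E[\sigma]\le K$, and letting $n\to\infty$ proves soundness. For $n=B$, the second term on the left is at least $\Prob[\sigma>B]$, which proves (b) for $h\in G$. For other $h$, (b) is trivial.
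\end{proof}

\begin{lemma}\label{lem:loo}
Let $Y_0,\ldots,Y_N$ be i.i.d.\ in $\cO\cup\{\bot\}$, and let $J$ list those of $Y_1,\ldots,Y_N$ that differ from $\bot$. The probability that $Y_0\ne\bot$ and $Y_0$ stands out from $J$ is at most $s/(N+1)$.
\end{lemma}
\begin{proof}
Among the entries different from $\bot$, consider those that stand out from all the others. The functions are nonnegative, so each of these also stands out from the rest of them. There are therefore at most $s$. The claim follows by symmetry.
\end{proof}

For the analysis we let every round run to completion. A successful run incurs no further cost and is deemed to pass all later gates. Within a round, let $A_j$ be the event that a fresh run passes gates $0,\ldots,j-1$. Given the gates, $A_j$ depends only on $H_{2^j}$ and the first $j$ lotteries.

\begin{lemma}\label{lem:cost}
For every $\cD$, the expected cost of round $L$ is $O(B\Lambda(s,B))$.
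\end{lemma}
\begin{proof}
Let $p_j$ be the probability, over both the gates and a fresh run, that $A_j$ holds and the run is live at time $2^j$. Condition on the earlier gates and on the time $u$ of one jury of gate $j$. Apply Lemma~\ref{lem:loo}, representing stopped or successful runs by $\bot$. The fresh run satisfies $A_j$, is live at $u$, and stands out from this jury with probability at most $s/2^j$. By Markov's inequality applied to the fraction of such juries,
\[
p_{j+1}\le p_j/4+2s/2^j .
\]
Induction gives $p_j\le\min\{1,8s/2^j\}$. Each run in the round thus has expected cost at most
\[
1+\sum_{j=0}^L2^jp_j\le 1+8\sum_{j=0}^L\min\{2^j,s\}\le 17\Lambda(s,B),
\]
where we used $\min\{2^j,s\}\le2\int_{2^{j-1}}^{2^j}\min\{1,s/t\}\,dt$. The number of runs is $48B+\sum_{j<L}24(L-j)2^j\le96B$.
\end{proof}

To bound the success probability, fix functions $f_1,f_2,\ldots$, each a positive multiple of a member of the class, and put $f_t(\star)=0$. Given the gates, define
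\[
g_j=\sum_{u\in I_j}\E[\one_{A_j}f_u(O_u)],
\]
with the expectation over a fresh run. This depends only on gates $0,\ldots,j-1$. Call window $j<L$ \emph{light} if $g_j\le1/4$, and \emph{heavy} otherwise.

\begin{lemma}\label{lem:light}
Let $W$ be a $K$-potential for $G$, let $B\ge K$, and suppose $f_t(o_t)\ge1$ for every history in $G$ of length $t\ge1$. With probability at least $15/16$ over the gates, the following holds for all $0\le i\le L$. If windows $i,\ldots,L-1$ are light, then
\[
q(\tau_L)\ge\E[\one_{A_i}W(H_{2^i})].
\]
\end{lemma}
\begin{proof}
Call a jury $(u,J)$ \emph{spoiled} if $\sum_{y\in J}f_u(y)\ge1$. Given the earlier gates, the juries of gate $j$ are independent, and this sum has expectation $g_j$. If the window is light, each jury is spoiled with probability at most $1/4$. By Hoeffding's inequality, more than half are then spoiled with probability at most $e^{-3(L-j)}$. These bounds sum to less than $1/16$.

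Outside these events, the gate of a light window endorses every run that stays in $G$ throughout the window. Now apply Lemma~\ref{lem:potential}(b) at time $2^i$. The runs it describes pass all remaining gates and succeed by time $2^i+B\le2B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $G$ be the sound region, with sets $C_t$ and $K$-potential $W$, and let $f_t=\one_{C_t}$. Consider a round with $B\ge K$ whose gates satisfy the conclusion of Lemma~\ref{lem:light}. If no window is heavy, then $q(\tau_L)\ge\E[W(H_1)]\ge1/K$.

Otherwise, let $j$ be the last heavy window. For $u\in I_j$, \eqref{eq:drift} and the submartingale property give
\[
\E\big[\one_{A_j}\big(W(H_{u+1})-W(H_u)\big)\big]\ge\E[\one_{A_j}f_u(O_u)]/K .
\]
Summing over $u$ gives $\E[\one_{A_j}W(H_{2^{j+1}})]\ge g_j/K\ge1/(4K)$. The lottery at gate $j$ is independent of the run, so $\E[\one_{A_{j+1}}W(H_{2^{j+1}})]\ge1/(16K)$. Lemma~\ref{lem:light} with $i=j+1$ gives $q(\tau_L)\ge1/(16K)$.

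In both cases $q(\tau_L)\ge1/(16B)$, so the final $48B$ runs all fail with probability at most $e^{-3}<1/16$. Each round with $B\ge K$ therefore fails with probability at most $1/8$. Rounds are independent, and the bound in Lemma~\ref{lem:cost} grows by a factor between $2$ and $4$ from one round to the next. Summing the two resulting geometric series gives $O(K\Lambda(s,K))$.
\end{proof}

Part (b) follows from the next lemma with $b=K\Lambda(s,K)/32$.

\begin{lemma}\label{lem:lower}
For every $K\ge2$, budget $b$ and policy $\pi$, there is a distribution with $K^*=K$ on which $\pi$ succeeds within $b$ steps with probability at most $16b/(K\Lambda(s,K))$. For this distribution, at each time, $V$ on live histories is a multiple of $\one_C(o_t)$ for some $C\in\cC$.
\end{lemma}
\begin{proof}
Let $n=\min\{s,\lfloor K/2\rfloor\}$ and $M=1+\lfloor\log_2(K/(2n))\rfloor$. If $s\le K/2$, then $n=s$ and $3M\ge1+\ln(K/s)$. Otherwise $n\ge K/4$. In both cases $nM\ge\Lambda(s,K)/4$.

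Choose $x_1,\ldots,x_n$, each standing out from the rest. A run picks a type $k$ uniformly from $\{1,\ldots,n\}$ and shows $x_k$ at every step. Under the \emph{null} distribution it never succeeds. For $i\le n$ and $T\in\{n,2n,\ldots,2^{M-1}n\}$, let $\cD_{i,T}$ be the same, except that a run of type $i$ succeeds at step $T$ with probability
\[
p=(n+T-1)/K\le 2T/K\le1 .
\]
The best rule takes type $i$ to time $T$ and stops other types after one step. Its ratio is $(1+(T-1)/n)/(p/n)=K$. We have $V=(n+t-1)/K$ for type $i$ at times $1\le t<T$, and $V=0$ on other live histories. So $V$ has the stated form.

Execute $\pi$ for $\lfloor b\rfloor$ steps under the null distribution, and let $N_{i,T}$ count the runs of type $i$ that reach time $T$. The values of $T$ reached by one run sum to at most twice its length, so $\sum_{i,T}TN_{i,T}\le2b$. The execution under $\cD_{i,T}$ can be coupled to agree with this one until its first success. It therefore succeeds within $b$ steps with probability at most $(2T/K)\E[N_{i,T}]$. These $nM$ probabilities sum to at most $4b/K$, so one of them is at most $4b/(KnM)$.
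\end{proof}

\subsubsection{Why Soundness Is Needed}

Soundness constrains a rule even on histories that it would have stopped earlier. Bayes optimal regions meet this condition automatically. Without it, one cannot compete even with threshold rules.

Let $T=2^k$ with $k\ge3$, and fix a secret $w\in\{0,1\}^k$. A run draws $z$ uniformly from $\{0,1\}^k$ and shows $z_1,1-z_1,\ldots,z_k,1-z_k$, followed by zeros. It succeeds at time $T$ if $z=w$, and otherwise never succeeds. Consider the rule that stops when the curve falls below the curve of $w$. It stops by time $2i$ if $z_i\ne w_i$, so it has $c\le5$ and $q=1/T$, for a ratio of at most $5T$. But a policy can take at most $b/T$ runs to time $T$ in $b$ steps. For some $w$ it succeeds with probability at most $b/T^2$, and so it needs expected time $\Omega(T^2)$.

\subsection{Relationship to Value Function Approximation}

Halfspaces have infinite star number, which might suggest that linear models are of no use. They are useful if they approximate the value, which carries more information than the decision to stop.

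\begin{theorem}\label{thm:value}
Let $\cF$ have star number $s$, and let $\alpha\ge1$. Suppose that for each $t\ge1$ some $F_t\in\cF$ satisfies
\[
V(h)\le F_t(o_t)\le\alpha Q(h)
\]
on all live histories of length $t$. Then Algorithm~\ref{alg:jury}, run with $\cF$, has $c_\star=O(\alpha K^*\Lambda(s,\alpha K^*))$.
\end{theorem}

Since $V\le Q$, a multiplicative approximation to either function suffices.

For example, let $\phi:\cO\to\mathbb{R}^d$ be a known feature map whose range spans $\mathbb{R}^d$. Suppose that the law of $O_{t+1}$ given a live history of length $t\ge1$ is $\sum_k\phi_k(o_t)\psi_{t,k}$, for unknown finite signed measures $\psi_{t,k}$. This is the linear model of \citet{jin}. Then $Q$ is nonnegative and linear in $\phi(o_t)$, so we may take $\cF=\{|\langle w,\phi(\cdot)\rangle|:w\in\mathbb{R}^d\}$ and $\alpha=1$. If each of $x_1,\ldots,x_n$ stands out from the rest, with witnesses $w_i$, then the matrix $(\langle w_i,\phi(x_j)\rangle)_{ij}$ is strictly diagonally dominant. It is thus nonsingular, so $s\le d$. Conversely, the distributions in the proof of Lemma~\ref{lem:lower} fit this model when the types have linearly independent features. The minimax time for every such feature map is therefore $\Theta(K^*\Lambda(d,K^*))$.

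The obstacle in proving Theorem~\ref{thm:value} is that a run of small positive value need not stand out. The next lemma shows that such runs can be given up. For $\theta\in(0,1)$, set
\[
W_\theta(h)=\max\{0,\;V(h)-\theta t/K^*\}
\]
on live histories of length $t$, and $W_\theta=1$ after success.

\begin{lemma}\label{lem:margin}
Let $h$ be a live history of length $t$.
\begin{enumerate}
\item[(a)] If $h$ is empty or $W_\theta(h)>0$, then for each integer $1\le\ell\le\max\{1,\theta t\}$,
\[
\E[W_\theta(H_{t+\ell})\mid H_t=h]\ge W_\theta(h)+(1-\theta)\ell/K^* .
\]
\item[(b)] If $t\ge1$, then $\E[W_{1/2}(H_{2t})\mid H_t=h]\ge V(h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the empty history, (a) follows from $\E[V(H_1)]=1/K^*$. Otherwise fix any $\ell\ge1$. Let $\sigma$ be the first time from $t$ on at which the run has succeeded or has $V=0$, capped at $t+\ell$. Let $p=\Prob[\sigma=t+\ell]$. By \eqref{eq:bellman} and optional stopping, $\E[V(H_\sigma)]\ge V(h)+p\ell/K^*$. Also,
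\[
W_\theta(H_{t+\ell})\ge V(H_\sigma)-\one\{\sigma=t+\ell\}\,\theta(t+\ell)/K^* .
\]
Hence $\E[W_\theta(H_{t+\ell})]\ge V(h)+p(\ell-\theta(t+\ell))/K^*$. Taking $\ell=t$ and $\theta=1/2$ gives (b). In case (a), the bound equals
\[
W_\theta(h)+\big((1-p)\theta t+p(1-\theta)\ell\big)/K^* .
\]
Either $\theta t\ge\ell$, or $\ell=1$ and so $p=1$. Both give (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $W=W_{1/2}$, and let $G$ consist of the empty history and the live histories with $W>0$. By Lemma~\ref{lem:margin}(a), $W$ is a $2K^*$-potential for $G$. The functions $f_t=2K^*F_t/t$ are at least $1$ on $G$. Consider a round with $B\ge8\alpha K^*$ whose gates satisfy the conclusion of Lemma~\ref{lem:light}. As in the proof of Theorem~\ref{thm:main}(a), it suffices to show $q(\tau_L)\ge1/(128\alpha K^*)$, since this is at least $1/(16B)$.

If no window is heavy, then $q(\tau_L)\ge1/(2K^*)$. Otherwise let $j$ be the last heavy window. Since $F_u\le\alpha Q$ and $V(H_t)$ is a submartingale,
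\[
\frac14<g_j\le\sum_{u\in I_j}\frac{2\alpha K^*}{u}\,\E[\one_{A_j}V(H_{u+1})]\le2\alpha K^*\,\E[\one_{A_j}V(H_{2^{j+1}})].
\]
If $j=L-1$, the last lottery and Lemma~\ref{lem:potential}(b), applied to $V$, give $q(\tau_L)\ge1/(32\alpha K^*)$. If $j<L-1$, a run wins the lotteries at gates $j$ and $j+1$ with probability $1/16$. Lemmas~\ref{lem:light} and \ref{lem:margin}(b) then give
\[
q(\tau_L)\ge\E[\one_{A_{j+2}}W(H_{2^{j+2}})]\ge\frac1{16}\E[\one_{A_j}V(H_{2^{j+1}})]\ge\frac1{128\alpha K^*}.\qedhere
\]
\end{proof}

\subsection{Learning an Approximately Optimal Policy}

We now let the algorithm continue past its first success, and ask it to output a rule that is nearly as good as the Bayes optimal one.

We first treat a \emph{staged} problem, with known checkpoints $0=t_0<t_1<\cdots$. Rules stop only at checkpoints. Stage $i$ takes a run from $t_i$ to $t_{i+1}$ and is charged $\ell_i=t_{i+1}-t_i$ in full, even if the run succeeds earlier. This describes, for instance, a sequence of simulations with different costs. Write $X_i=O_{t_i}$, and let $X_0$ be a fixed point of some member of $\cC$.

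A sequence $C^*=(C_0^*,C_1^*,\ldots)$ in $\cC$ with $X_0\in C_0^*$ defines the rule that continues at checkpoint $i$ when $X_i\in C_i^*$. As before, it is \emph{$K$-sound} if, from every live history at any checkpoint $i$ with $X_i\in C_i^*$, the expected further cost of this rule is at most $K$ times its success probability.

Suppose for now that $s<\infty$, that $K$ is known, and that such a $C^*$ exists. A $K$-sound rule never enters a stage of cost above $K$, so we delete the first such stage and all later ones. Suppose $m$ stages remain. Call a rule \emph{safe} if it continues whenever it reaches a checkpoint $i<m$ with a live history and $X_i\in C_i^*$. The rule that never stops early is safe.

Our plan is to halve the cost of a safe rule repeatedly until it is nearly optimal. Statistical estimates alone cannot preserve safety, because the runs on which $C^*$ continues may be too rare to appear in the data. We use estimates to find profitable groups of runs that are common, and juries to protect those that are rare.

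\subsubsection{Refining a Safe Rule}

Fix $\gamma,\beta\in(0,1)$ and set $\delta=\beta^2\gamma^2/(3sm)$. Let $\tau$ be a deterministic rule, and let $U$ be a set of live histories at checkpoint $i$ that $\tau$ reaches. For any $C=(C_i,\ldots,C_{m-1})$ in $\cC$, the \emph{extension} $(U,C)$ starts from $U$ and continues at checkpoints $k=i,i+1,\ldots$ for as long as $X_k\in C_k$ and $\tau$ continues. Its \emph{profit} is
\[
\Prob[\text{success during the extension}]-\frac{1-\gamma}{K}\,\E[\text{cost of the extension}].
\]
Both terms refer to a fresh run, which contributes zero if it misses $U$. Profits can be estimated by sample averages over runs of $\tau$.

Algorithm~\ref{alg:refine} builds a rule $\tau'$ that never runs longer than $\tau$. It aborts if it needs more than $R=m+\lceil1/\delta\rceil$ estimation steps. The sample size $n$ is set in the proof below.

\begin{algorithm}[h]
\caption{Refine$(\tau,b)$}\label{alg:refine}
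\begin{algorithmic}
\FOR{$i=0,\ldots,m-1$}
\STATE Let $U$ be the set of live histories at checkpoint $i$ that $\tau'$ reaches, from which $\tau$ continues, and which no adopted extension carries further.
\LOOP
\STATE Estimate the profits of all extensions $(U,C)$ from $n$ fresh runs of $\tau$.
\STATE If no estimate exceeds $2\delta b/K$, leave the loop.
\STATE Otherwise \emph{adopt} one such extension into $\tau'$, and remove from $U$ the histories with $X_i\in C_i$.
\ENDLOOP
\STATE Make $N=\lfloor\beta\gamma\ell_i/(3\delta b)\rfloor$ fresh runs of $\tau$, and let $J$ list $X_i$ for those that reach $U$.
\STATE On $U$, let $\tau'$ grant a \emph{reprieve} of one stage if $X_i$ stands out from $J$, and stop otherwise.
\ENDFOR
\STATE Return $\tau'$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:refine}
Suppose $\tau$ is safe, $c(\tau)\le b$, $q(\tau)\le b/K$, and $1\le b\le mK$. Then Algorithm~\ref{alg:refine} has expected cost at most $K\cdot\poly(s,m,1/\gamma,1/\beta,\log K)$. With probability at least $1-3m\beta$, it returns a safe rule $\tau'$ with
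\[
q(\tau')\ge\frac{1-\gamma}{K}\,\big(c(\tau')-\gamma b\big).
\]
\end{lemma}
\begin{proof}
\emph{Estimation and cost.} We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[see][Theorem 5.1]{bbl}, in the following form. Suppose a family of events induces at most $\Gamma$ patterns on any $2n$ points. Then with probability at least $1-\eta$, every event $E$ in the family has empirical frequency in $n$ i.i.d.\ samples within $2\sqrt{a\Prob[E]}+4a$ of $\Prob[E]$, where $a=\ln(8\Gamma/\eta)/n$.

In a shattered set each point stands out from the rest, so $\cC$ has VC dimension at most $s$. For fixed $U$, consider the family of events ``the extension succeeds'' and, for each $k$, the family ``the extension enters stage $k$''. By Sauer's lemma each has $\Gamma\le(2n+1)^{sm}$. Success has probability at most $b/K$. Entering stage $k$ has probability at most $b/\ell_k$, and its weight in the profit is at most $\ell_k/K\le1$. Every profit is thus estimated to within $(m+1)(2\sqrt{ab/K}+4a)$.

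Take $\eta=\beta/((m+1)R)$. The error is at most $\delta b/K$ once $a\le(\delta/(6m+6))^2\,b/K$. This holds for $n=\lceil\lambda K/b\rceil$ with a suitable $\lambda=\poly(s,m,1/\gamma,1/\beta,\log K)$. An estimation step has expected cost at most $nb\le(\lambda+m)K$, and a jury has expected cost at most $Nb\le K/\delta$. This proves the cost bound.

Except with probability $\beta$, all estimates are accurate. Every adopted extension then has profit, and hence success probability, at least $\delta b/K$. A run is in at most one extension at a time, so these success events are disjoint. Their total probability is at most $q(\tau)\le b/K$. At most $1/\delta$ extensions are therefore adopted, and the algorithm does not abort.

\emph{Safety.} When the loop at checkpoint $i$ ends, every extension from $U$ has profit at most $3\delta b/K$. Since $\tau$ is safe, it never interrupts the extension $(U,C^*)$. By soundness, the profit of that extension is at least $\gamma/K$ times its expected cost. That cost is at least $\ell_i\,\Prob[H_{t_i}\in U,\,X_i\in C_i^*]$. Hence
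\[
\Prob[H_{t_i}\in U,\;X_i\in C_i^*]\le\frac{3\delta b}{\gamma\ell_i}.
\]
By the choice of $N$, the jury misses $C_i^*$ except with probability $\beta$. Every point of $C_i^*$ then stands out from it. So a live run that reaches checkpoint $i$ under $\tau'$ with $X_i\in C_i^*$ is either carried by an extension or reprieved. If this holds for all $i$, then $\tau'$ is safe.

\emph{Efficiency.} By Lemma~\ref{lem:loo}, the contribution to $c(\tau')$ of reprieves at checkpoint $i$ has mean, over the jury, at most $s\ell_i/(N+1)\le\beta\gamma b/m$. By Markov's inequality it is at most $\gamma b/m$, except with probability $\beta$. Reprieves then cost at most $\gamma b$ in total. Every other stage paid for by $\tau'$ belongs to exactly one adopted extension, and all these extensions have positive profit. Summing their profits gives the stated inequality.

The failure probabilities total at most $(2m+1)\beta\le3m\beta$.
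\end{proof}

Iterating Lemma~\ref{lem:refine} gives the main result of this section.

\begin{theorem}\label{thm:learn}
Let $\cC$ have star number $s$, and let $\epsilon\in(0,1]$. In (a) and (b), assume $s<\infty$.
\begin{enumerate}
\item[(a)] Suppose a staged problem has a $K$-sound sequence in $\cC$. Let $m<\infty$ be the number of stages before the first one, if any, that costs more than $2K$. There is an algorithm, given only $\cC$, $\epsilon$ and the checkpoints, that with probability at least $9/10$ spends at most $K\cdot\poly(s,m,1/\epsilon,\log K)$ and outputs a rule with $c/q\le(1+\epsilon)K$.
\item[(b)] In the unit-cost problem, suppose that for all $t\ge1$ and $v\ge0$ there is a $C\in\cC$ such that a live history of length $t$ has $V(h)>v$ exactly when $o_t\in C$. There is an algorithm, given only $\cC$ and $\epsilon$, that with probability at least $9/10$ spends at most $K^*\cdot\poly(s,1/\epsilon,\log K^*)$ and outputs a rule with $c/q\le(1+\epsilon)K^*$.
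\item[(c)] Let $K\ge2$. Suppose that on every distribution with $K^*=K$ that meets the condition on $V$ in (b), an algorithm with probability at least $9/10$ spends at most $b$ and outputs a rule with $c/q\le2K$. Then $b\ge K\Lambda(s,K)/32-8K$. In particular, $b=\Omega(K^2)$ if $s=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\gamma=\epsilon/12$. We try the guesses $K'=(1+\gamma)^j$ for $j=0,1,\ldots$ in turn. For each guess we keep the $m'$ stages before the first one of cost above $K'$, skipping the guess if $m'=0$. We then produce a list of candidates and test them.

\emph{Candidates.} Let $\tau_0$ run all $m'$ stages. Set $b_p=m'K'/2^p$ and $P=\lfloor\log_2(m'K')\rfloor+1$. For $p<P$, let $\tau_{p+1}=\mathrm{Refine}(\tau_p,b_p)$, computed with $K'$ and $m'$. We end the list early if a call aborts, spends more than $1/\beta$ times the bound in Lemma~\ref{lem:refine}, or returns a rule that makes no observation.

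Call a rule \emph{good} if $K'q/c\ge1-3\gamma$. Suppose $K'\ge K$, so that $C^*$ is $K'$-sound. Suppose also that $\tau_p$ is safe, has $c(\tau_p)\le b_p$, and is not good. Then $q(\tau_p)\le b_p/K'$, so Lemma~\ref{lem:refine} applies. Except with probability $4m'\beta$, the call completes and the conclusion of the lemma holds. If $c(\tau_{p+1})\ge b_p/2$, that conclusion shows that $\tau_{p+1}$ is good. Otherwise $\tau_{p+1}$ is safe with $c(\tau_{p+1})\le b_{p+1}$. A safe rule costs at least $1$, while $b_P<1$. So, except with probability $4m'P\beta$, the list contains a good rule.

\emph{Tests.} To test $\tau$, make complete runs until their total cost is at least $\mu K'$, where $\mu\ge m'$. Let that cost be $YK'$, so $\mu\le Y\le2\mu$, and let $S$ be the number of successes. Accept if $S\ge(1-4\gamma)Y$.

Put $x=K'q(\tau)/c(\tau)$. Each run contributes to $S-xY$ a term with mean zero and second moment at most $(x+m'x^2)\,c(\tau)/K'$. By Wald's identities, $S-xY$ has mean zero and variance at most $2\mu(x+m'x^2)$. Rejecting a good rule requires $xY-S\ge\gamma x\mu$. Accepting a rule with $x\le1-5\gamma$ requires $S-xY\ge\gamma\mu$. By Chebyshev's inequality, each error has probability at most $6m'/(\gamma^2\mu)$.

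We output the first accepted rule. At guess $j$, choose $1/\beta$ and $\mu$ polynomial in $(m',j,1/\gamma)$ so that the failure probabilities above total at most $1/(20(j+1)^2)$. Their sum over $j$ is below $1/10$. If no failure occurs, we stop no later than the first guess with $K'\ge K$. This guess has $K'\le(1+\gamma)K$, $m'\le m$, and $j=O(1+\gamma^{-1}\log K)$, which gives the cost bound. The output has
\[
c/q\le(1+\gamma)K/(1-5\gamma)\le(1+\epsilon)K .
\]

(b) Let $\theta=\epsilon/4$ and $K=K^*/(1-\theta)$, and use checkpoints with $\ell_i=\max\{1,\lfloor\theta t_i\rfloor\}$. For $i\ge1$, let $C_i^*$ describe the set $\{V>\theta t_i/K^*\}$. At checkpoints, $W_\theta$ vanishes on live histories outside these sets. By Lemma~\ref{lem:margin}(a), it increases in expectation by at least $\ell_i/K$ over any stage $i$ entered from $C_i^*$. Optional stopping, as in Lemma~\ref{lem:potential}, shows that $C^*$ is $K$-sound.

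Since $\ell_i\ge\theta t_i/2$, we have $m=O(\theta^{-1}\log(K/\theta))$. Apply (a) with accuracy $\epsilon/4$. Charging stages in full only overstates costs, and $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$.

(c) Run the algorithm and then repeat its output rule. By Markov's inequality, this policy succeeds within $b+8K$ steps with probability at least $\frac9{10}\cdot\frac34>\frac12$. The distributions of Lemma~\ref{lem:lower} meet the condition in (b), so that lemma gives $16(b+8K)\ge K\Lambda(s,K)/2$.
\end{proof}

Part (b) applies with $s=1$ whenever $V$ is a nondecreasing function of the current accuracy at each time, as it is for the monotone chains discussed after Theorem~\ref{thm:main}. It applies with $s=k$ to any time-inhomogeneous Markov chain on $k$ states. The bounds do not depend on the maximum length of a run, although the dynamics may change at every step.

\section{Conclusions}

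We have characterized when a function class can replace the prior in early stopping. Our main conclusions are these.
\begin{itemize}
\item For every class of continuation sets, the price of not knowing the prior is a factor $\Theta(\Lambda(s,K^*))$, which depends on the class only through its star number. For dynamics of rank $d$ with known features, the factor is $\Theta(\Lambda(d,K^*))$.
\item This price can be achieved without predicting which runs will succeed. It suffices to keep the runs that stand out at randomly chosen times, together with a random share of the rest.
\item If the class contains the superlevel sets of the value function, a $(1+\epsilon)$-optimal rule can be learned at a cost nearly linear in $K^*$ exactly when the star number is finite.
\end{itemize}

These results bound the number of observations, and we have not evaluated the algorithms empirically. Algorithm~\ref{alg:jury} needs only the stand-out test, which for thresholds is a comparison with the jury's maximum. Algorithm~\ref{alg:refine} also maximizes over sequences of sets, which may be computationally expensive, and the polynomial in Theorem~\ref{thm:learn} has large degree. Finding the optimal polynomial, and an efficient algorithm that attains it, remains open.

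\end{document}
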